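\documentclass{elsart}
\usepackage{euscript,amssymb,amsmath}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newcommand{\vect}[2]{\begin{pmatrix}#1\\ #2\end{pmatrix}}
\newcommand\Bc{\EuScript{B}_c}
\newcommand\cU{\mathcal U}
\newcommand\cY{\mathcal Y}
\newcommand\cW{\mathcal W}
\newcommand\cG{\mathcal G}
\newcommand\cT{\mathcal T}
\newcommand\hG{\hat G}
\newcommand\tG{\tilde G}
\newcommand\tP{\tilde P}
\newcommand\tcG{\tilde{\mathcal G}}
\newcommand\tPi{\tilde\Pi}
\newcommand\pf{\noindent{\bf Proof.} }
\newcommand\epf{\hfill$\Box$\medskip}
\begin{document}

\begin{frontmatter}
\title{On the Exact Stability Margin in the Gap Metric and Under Coprime Factor Uncertainty for LTV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
In this paper, we determine the optimal stability margin of a linear time-varying (LTV) plant with a doubly coprime factorization, under LTV perturbations of its right coprime factors. For discrete-time plants with finitely many inputs and outputs and normalized factors, Djouadi obtained the lower bound $(1-\|\Upsilon\|^2)^{1/2}$, where $\Upsilon$ is a time-varying Hankel operator. We prove that in this setting the margin equals $(1-\|\Upsilon\|_e^2)^{1/2}$, where $\|\cdot\|_e$ is the essential norm, and that the same number is the margin in the gap and time-varying gap metrics. No causal nonlinear controller does better, even if only stabilizable plants are counted. In the same setting we characterize when the margin is attained, and compute the coprime factor margin under a uniform bound on the closed-loop gain. In continuous time, and for infinite-dimensional signals, the coprime factor margin is an asymptotic Operator Corona constant, provided that controllers in kernel form are admitted or the plant has zero instantaneous gain.
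\end{abstract}
\end{frontmatter}

\section*{Definitions and Notation}
\begin{itemize}
\item The time set $\mathbb T$ is $\{0,1,2,\dots\}$ or $[0,\infty)$. The signal spaces are $\cU=L^2(\mathbb T;U_0)$, $\cY=L^2(\mathbb T;Y_0)$ and $\cW=\cU\oplus\cY$. Here $U_0,Y_0$ are nonzero separable Hilbert spaces, both real or both complex.
\item $P_t$ is truncation to $[0,t]$, $P_{-1}=0$, and $Q_t=I-P_t$. The extended space $\cU_e$ consists of the signals all of whose truncations lie in $\cU$, and similarly for $\cY_e$ and $\cW_e$.
\item A map $F$ is causal if $P_tF=P_tFP_t$ for all $t$. A \emph{system} is a causal linear map between extended spaces with every $P_tFP_t$ bounded. $\Bc$ denotes the bounded causal operators between the signal spaces at hand. They are regarded as systems.
\item $F_J$ is the compression of a system $F$ to the signals supported in an interval $J$. In discrete time $F_{nn}:=F_{\{n\}}$. Compression is multiplicative, and $F$ is invertible as a system if and only if every $F_{[0,t]}$ is bijective.
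\item $\tau(A):=\inf_{\|x\|=1}\|Ax\|$, and $\|A\|_e$ is the distance from $A$ to the compact operators.
\item $A^\star$ is the adjoint of $A$. For vectors $f,g$, the operator $gf^\star$ sends $q$ to $\langle q,f\rangle g$.
\end{itemize}

\section{Introduction}
For a linear time-invariant (LTI) plant, the largest ball of normalized coprime factor uncertainty that one controller can stabilize has a radius given by a Hankel norm. This is due to Glover and McFarlane \cite{glover}. Georgiou and Smith \cite{smith} showed that the same radius is optimal in the gap metric. Time-varying (TV) gap theories were developed by Foias, Georgiou and Smith \cite{foias} and by Feintuch \cite{f93,f94,f95,fbook}, and in continuous time by Khong and Cantoni \cite{khong}.

For discrete-time LTV plants, Feintuch \cite{f93} enclosed the optimal margin $r_{opt}$ between two bounds, recalled in (\ref{bounds}) below. The main theorem of Djouadi \cite{djouadi} evaluates the bound $r_o\le r_{opt}$ as
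\begin{equation}\label{dj}
r_o^2=1-\|\Upsilon\|^2,
\end{equation}
where $\Upsilon$ is the TV Hankel operator of the normalized left coprime factors. (The arXiv version prints $r_o^{-2}$ on the left; its proof gives $r_o^2$.) To our knowledge, $r_{opt}$ itself has not been determined for general LTV plants.

In this paper, we compute $r_{opt}$. For discrete-time plants with finitely many inputs and outputs and normalized factors, which includes the setting of \cite{djouadi}, we prove that
\begin{equation}\label{new}
r_{opt}^2=1-\|\Upsilon\|_e^2 .
\end{equation}
The value is the same for coprime factor, TV gap and ordinary gap uncertainty. It is also the same for linear and for arbitrary causal controllers. In that setting we give a necessary and sufficient condition for a controller to attain $r_{opt}$, and we compute the margin when the closed-loop gain must be bounded over the coprime factor ball. Even with this extra requirement, the margin can be close to $1$ while $r_o$ is close to $0$.

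Formula (\ref{new}) follows from a theorem on coprime factor uncertainty that needs only a doubly coprime factorization. It covers continuous time and infinite-dimensional signals. In those cases the controller is obtained in kernel form, and we show that it can be solved for the input when the plant has zero instantaneous gain.

Several ingredients have precedents. Shamma \cite{shamma} showed that robust stability of a given fading-memory loop is governed by its asymptotic gain. Perturbations that carry a signal from one time window to the next are the usual device in such converse small gain theorems. For LTI plants, results showing that time-varying or nonlinear control does not help against unstructured uncertainty go back to \cite{kgp,sd}. For compact sets of stabilizable state-space models, on the other hand, nonlinear feedback does help \cite{shakouri}. Choosing the plant step by step against a given feedback law is also a familiar method, see \cite{xie}. The main new step here is a family of uniformly stabilizable plants, indexed by sequences of signs, in which each sign becomes visible only after the controller has had to act on it.

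Section \ref{s1} introduces the feedback loop and the uncertainty balls. Section \ref{s2} gives the general formula for the margin. Section \ref{s3} proves (\ref{new}) and treats optimal controllers, and Section \ref{s4} concludes.

\section{The Time-Varying Gap Metric and the Feedback Loop}\label{s1}
A plant is a system from $\cU_e$ to $\cY_e$. Throughout, the nominal plant $P$ has a doubly coprime factorization. That is, there are operators
\[
G=\vect MN,\quad K=\vect UV,\quad L=(\hat V,\,-\hat U),\quad \hG=(-\hat N,\,\hat M)
\]
in $\Bc$ such that $M$ and $\hat V$ are invertible as systems, $P=NM^{-1}$, and
\begin{equation}\label{bez}
LG=I,\quad LK=0,\quad \hG G=0,\quad \hG K=I,\quad GL+K\hG=I .
\end{equation}
We call $G$ normalized if $G^\star G=I$. By the \emph{standard setting} we mean that time is discrete, $U_0$ and $Y_0$ are finite-dimensional, $G^\star G=I$ and $\hG\hG^\star=I$. Every discrete-time plant with finitely many inputs and outputs that is stabilizable by an LTV feedback law has such a factorization \cite{dale,fbook}.

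For a plant $\tP$, define its trajectories on $[0,t]$, its graph, and its graph after time $t$ by
\begin{gather*}
\cT_t(\tP)=\{P_t(u,\tP u):u\in\cU_e\},\\
\tcG=\{(u,\tP u):u\in\cU_e\}\cap\cW,\qquad \tcG_t=\tcG\cap Q_t\cW .
\end{gather*}
The subspace $\tcG_t$ is closed. Let $\tPi_t$ be the orthogonal projection onto it, and let $\cG_t,\Pi_t$ refer to $P$. The gap and the TV gap are
\[
\delta(P,\tP)=\|\Pi_{-1}-\tPi_{-1}\|,\qquad
\alpha(P,\tP)=\sup_{t\in\mathbb T\cup\{-1\}}\|\Pi_t-\tPi_t\| .
\]
We use two standard facts on orthogonal projections $\Pi,\Pi'$ \cite{kato}. First, $\|\Pi-\Pi'\|$ is the larger of the directed gaps $\|(I-\Pi')\Pi\|$ and $\|(I-\Pi)\Pi'\|$. Second, if $\|\Pi-\Pi'\|<1$, then $\Pi'$ maps the range of $\Pi$ bijectively onto the range of $\Pi'$.

A \emph{controller} is any causal map $\Phi:\cW_e\to\cU_e$. Given a disturbance $d\in\cW$, it imposes the equation $\Phi(w-d)=0$ on the plant signals $w=(u,y)$. This kernel form includes every causal feedback law $u=C(y)$, linear or not, through $\Phi(u,y)=u-C(y)$. The loop is \emph{well posed} if, for all $d$ and $t$, the equations
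\begin{equation}\label{loop}
w\in\cT_t(\tP),\qquad P_t\Phi(w-d)=0
\end{equation}
have exactly one solution. These solutions are then the truncations of one signal in $\cW_e$, the \emph{response} to $d$. The controller \emph{stabilizes} $\tP$ if the loop is well posed and every response lies in $\cW$.

In a well-posed loop, every $w^0\in\cT_t(\tP)$ is the initial part of the response to a disturbance supported in $[0,t]$. Indeed, if $v$ is the response to $0$, then $w^0$ solves (\ref{loop}) for
\begin{equation}\label{steer}
d=w^0-P_tv .
\end{equation}
In particular, $\cT_t(\tP)=P_t\tcG$ whenever $\tP$ is stabilizable.

A \emph{linear controller} is an operator $\Lambda=(\Lambda_1,\Lambda_2)\in\Bc$. It is \emph{explicit} if $\Lambda_1$ is invertible as a system. It is then equivalent to the LTV feedback law $C=-\Lambda_1^{-1}\Lambda_2$. Put $T=\Lambda_1+\Lambda_2\tP$. Equations (\ref{loop}) read $T_{[0,t]}u=P_t\Lambda d$, so
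\begin{equation}\label{crit}
\text{$\Lambda$ stabilizes $\tP$ if $T$ is invertible as a system and $\Lambda\tcG=\cU$.}
\end{equation}

We consider three uncertainty balls.
\begin{itemize}
\item $B_{cf}(P,r)$ consists of the plants $\tilde N\tilde M^{-1}$, where $\tG=\binom{\tilde M}{\tilde N}\in\Bc$, $\|\tG-G\|<r$, and $\tilde M$ is invertible as a system.
\item $B_\alpha(P,r)$ consists of the stabilizable plants with $\alpha(P,\tP)<r$.
\item $B_\delta(P,r)$ consists of all plants with $\delta(P,\tP)<r$.
\end{itemize}
The \emph{margin} for a type of ball is the supremum of the radii for which one controller stabilizes the whole ball. We write $r_{opt}$ for the margin of $B_{cf}$.

The following comparison is the elementary half of the known relation between the first two balls \cite{smith,f94}.

\begin{lemma}\label{lgap}
Let $\tP=\tilde N\tilde M^{-1}$, where $\tG=\binom{\tilde M}{\tilde N}\in\Bc$ has a left inverse in $\Bc$. Then $\tcG_t=\tG Q_t\cU$ for all $t$. If $G$ is normalized, then $\alpha(P,\tP)\le\|\tG-G\|$.
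\end{lemma}
\pf
Each $w\in\tcG_t$ equals $\tG q$ for some $q\in\cU_e$, and applying the left inverse gives $q\in Q_t\cU$. The reverse inclusion is clear.

For $0\ne q\in Q_t\cU$ put $x=Gq$ and $\tilde x=\tG q$. Then
\[
\Bigl(1-\frac{|\langle x,\tilde x\rangle|^2}{\|x\|^2\|\tilde x\|^2}\Bigr)^{1/2}
=\frac{{\rm dist}(x,{\rm span}\,\tilde x)}{\|x\|}\le\|\tG-G\| .
\]
The left side is symmetric in $x$ and $\tilde x$. Hence both directed gaps between $\cG_t$ and $\tcG_t$ are at most $\|\tG-G\|$.
\epf

\section{The Exact Margin Under Coprime Factor Uncertainty}\label{s2}
Define the corona constant of $G$ after time $s$, and its limit, by
\begin{equation}\label{rho}
\rho_s=\inf_{t>s}\tau\bigl(G_{(s,t]}\bigr),\qquad \rho=\lim_{s\to\infty}\rho_s .
\end{equation}
The numbers $\rho_s$ are nondecreasing in $s$ and lie between $1/\|L\|$ and $\|G\|$. We will show that $r_{opt}=\rho$.

Controllers will come from the Operator Corona Theorem of Arveson \cite{arveson}, in the sharp form of Katsoulis, Moore and Trent \cite{kmt}. We include a proof of the version we use.

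\begin{lemma}\label{lcor}
Let $X:\mathcal H\to\mathcal K$ be a bounded operator between Hilbert spaces. Let $(E_t)$ and $(O_t)$ be increasing families of orthogonal projections on $\mathcal H$ and $\mathcal K$, with $E_t\to I$ strongly. If $\|E_tq\|\le\|O_tXq\|$ for all $t$ and $q$, then there is a contraction $A$ with $AX=I$ and $E_tA=E_tAO_t$ for all $t$.
\end{lemma}
\pf
The conditions $E_tA=E_tAO_t$ and $E_tAX=E_t$ are closed in the weak operator topology, in which the unit ball is compact. So it suffices to meet them for finitely many indices, which we label $1,\dots,m$.

Put $E_0=0$, $O_0=0$, $A_0=0$. Suppose that $A_j=E_jA_jO_j$ is a contraction with $A_jX=E_j$, and let $D=(O_{j+1}-A_j^\star A_j)^{1/2}$. Then
\[
\|DXq\|^2=\|O_{j+1}Xq\|^2-\|E_jq\|^2\ge\|(E_{j+1}-E_j)q\|^2 .
\]
Hence there is a contraction $F$ with range in $(E_{j+1}-E_j)\mathcal H$ and $FDX=E_{j+1}-E_j$. The operator $A_{j+1}=A_j+FD$ satisfies $A_{j+1}^\star A_{j+1}\le O_{j+1}$, $A_{j+1}X=E_{j+1}$ and $E_jA_{j+1}=A_j$. So the induction continues, and $A_m$ meets all the conditions.
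\epf

The next lemma is a small gain test that involves only the gain after time $s$.

\begin{lemma}\label{lsg}
Let $\Lambda$ be a linear controller with $\Lambda GQ_s=Q_s$ and $r\|\Lambda Q_s\|\le1$. Assume that $\tP\in B_{cf}(P,r)$, or that $G$ is normalized and $\tP\in B_\alpha(P,r)$. If $T_{[0,t]}$ is bijective for all $t\le s$, then $\Lambda$ stabilizes $\tP$. In the first case $\Lambda\tG$ is invertible in $\Bc$.
\end{lemma}
\pf
In the first case, $\Lambda\tG=T\tilde M$ is block triangular with respect to $[0,s]$ and $(s,\infty)$. Its first diagonal block has a bounded causal inverse by hypothesis. The second is $I+\Lambda Q_s(\tG-G)$ on $Q_s\cU$, which has one by the Neumann series. So $\Lambda\tG$ is invertible in $\Bc$, and (\ref{crit}) applies.

In the second case $r\le1$, since $\|\Lambda Q_s\|\ge\|\Lambda GQ_s\|=1$. Let $t\ge s$. Then $\tPi_tG$ maps $Q_t\cU$ bijectively onto $\tcG_t$. Also
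\[
\Lambda\tPi_tG=I+\Lambda Q_s(\tPi_t-\Pi_t)G\quad\text{on }Q_t\cU ,
\]
which is invertible. Hence $\Lambda$ maps $\tcG_t$ bijectively onto $Q_t\cU$, for every $t\ge s$.

Let $z\in\cU$. Since $T_{[0,s]}$ is onto and $\cT_s(\tP)=P_s\tcG$, some $w\in\tcG$ has $z-\Lambda w\in Q_s\cU=\Lambda\tcG_s$. Thus $\Lambda\tcG=\cU$, and every $T_{[0,t]}$ is onto.

Finally, let $t>s$, $w^0\in\cT_t(\tP)$ and $P_t\Lambda w^0=0$. Write $w^0=P_tw$ with $w\in\tcG$. Injectivity of $T_{[0,s]}$ gives $w\in\tcG_s$. Since $\Lambda w\in Q_t\cU=\Lambda\tcG_t$ and $\Lambda$ is injective on $\tcG_s$, we get $w\in\tcG_t$, that is, $w^0=0$. So $T_{[0,t]}$ is injective, and (\ref{crit}) applies.
\epf

We say that $P$ has \emph{zero instantaneous gain} if, for all $t$ and $\epsilon>0$, the interval $[0,t]$ splits into finitely many intervals $J$ with $\|N_J\|<\epsilon$. In discrete time this is strict causality.

\begin{theorem}\label{tmain}
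Let $P$ have the factorization (\ref{bez}), in discrete or continuous time.
\begin{itemize}
\item[(i)] If $0<r<\rho$, one linear controller stabilizes $B_{cf}(P,r)$ and, if $G$ is normalized, $B_\alpha(P,r)$. It can be taken explicit if time is discrete and $\dim U_0<\infty$, or if $P$ has zero instantaneous gain.
\item[(ii)] If $r>\rho$, there are plants $P^\sigma\in B_{cf}(P,r)$, $\sigma\in\{-1,1\}^{\mathbb N}$, with the following properties. Each is stabilized by an explicit linear controller, and each lies in $B_\alpha(P,r)$ if $G$ is normalized. For every controller that forms a well-posed loop with all of them, there are a $\sigma$ and a disturbance of bounded support whose response with $P^\sigma$ is not in $\cW$.
\end{itemize}
Consequently $r_{opt}=\rho$. If $G$ is normalized, this is also the margin of $B_\alpha$, and
\begin{equation}\label{gen}
r_{opt}^2=1-\lim_{s\to\infty}\ \sup_{t>s}\|Q_tGP_tQ_s\|^2 .
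\end{equation}
\end{theorem}
\pf
(i) Choose $s$ with $\rho_s>r$. Apply Lemma \ref{lcor} to $X=G/\rho_s:Q_s\cU\to Q_s\cW$, with $E_t$ and $O_t$ the truncations. This gives a causal $\Lambda^0:Q_s\cW\to Q_s\cU$ with $\Lambda^0GQ_s=Q_s$ and $\|\Lambda^0\|\le1/\rho_s<1/r$. Put
\begin{equation}\label{off}
\Lambda=(P_s,\,0)+\Lambda^0Q_s .
\end{equation}
For every plant, $T_{[0,t]}=I$ when $t\le s$. So Lemma \ref{lsg} applies.

Suppose that time is discrete and $\dim U_0<\infty$. Replace $\Lambda^0$ by $(1-c)\Lambda^0+cL$ on $Q_s\cW$. For $n>s$, the determinant of $(\Lambda_1)_{nn}$ is a polynomial in $c$ that does not vanish at $c=1$. Choose $c>0$ outside the countable set of their zeros, and so small that the norm stays below $1/r$. Then $\Lambda$ is explicit.

Suppose instead that $P$ has zero instantaneous gain. On $Q_s\cU$ we have $\Lambda_1M=I-\Lambda_2N$. Split $(s,t]$ into finitely many intervals $J$ with $\|\Lambda_2\|\|N_J\|<1$. Then $(\Lambda_1M)_{(s,t]}$ is block triangular with invertible diagonal blocks. So $\Lambda$ is explicit.

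\medskip
(ii) \emph{Construction of the plants.} Choose $a>\rho$, $\lambda>1$ and $\eta>0$ with $\lambda a+\eta\|K\|<r$. Put $s_1=0$. Given $s_k$, the inequality $\rho_{s_k}<a$ provides $t_k>s_k$ and a unit vector $f_k\in\cU$, supported in $(s_k,t_k]$, such that
\[
g_k:=P_{t_k}Gf_k\quad\text{has norm at most }a .
\]
The vector $g_k$ is also supported in $(s_k,t_k]$. Put $s_{k+1}=t_k+k+1$. The signals in $\cY$ supported in $(t_k,s_{k+1}]$ form a space of dimension greater than $k$. Choose in it a unit vector $e_k$ orthogonal to $\hG g_1,\dots,\hG g_k$. For $j>k$ the vector $\hG g_j$ vanishes on $[0,s_{k+1}]$ by causality. Hence
\begin{equation}\label{orth}
\langle\hG g_j,e_k\rangle=0\quad\text{for all }j,k .
\end{equation}
Define
\[
S=\sum_{k}e_kf_k^\star,\qquad D^\sigma=\sum_k\sigma_kg_{k+1}e_k^\star,\qquad Z^\sigma=\frac\lambda\eta\,D^\sigma\hG .
\]
The supports are disjoint, so the sums converge strongly, with $\|S\|=1$ and $\|D^\sigma\|\le a$. The order of the supports makes these operators causal. By (\ref{orth}), $(Z^\sigma)^2=0$. Put
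\[
G^\sigma=\vect{M^\sigma}{N^\sigma}:=(I-Z^\sigma)(G+\eta KS),\qquad L^\sigma:=L(I+Z^\sigma).
\]
By (\ref{bez}), $L^\sigma G^\sigma=I$ and
\begin{equation}\label{Gs}
G^\sigma=G+\eta KS-\lambda D^\sigma S
=G+\sum_k\bigl(\eta Ke_k-\lambda\sigma_kg_{k+1}\bigr)f_k^\star .
\end{equation}
In particular $\|G^\sigma-G\|\le\eta\|K\|+\lambda a<r$, and $\|L^\sigma\|$ is bounded independently of $\sigma$.

The points $s_k,t_k$ tend to infinity and partition $\mathbb T$ into intervals. On each of these, $S$ and $D^\sigma$ compress to zero. So $M^\sigma$ and the first component of $L^\sigma$ have the same diagonal blocks as $M$ and $\hat V$, and are therefore invertible as systems. Thus $P^\sigma:=N^\sigma(M^\sigma)^{-1}$ lies in $B_{cf}(P,r)$, and the explicit controller $L^\sigma$ stabilizes it by (\ref{crit}). If $G$ is normalized, Lemma \ref{lgap} gives $P^\sigma\in B_\alpha(P,r)$.

\emph{The sign $\sigma_k$ is invisible up to time $t_{k+1}$.} Let $\sigma$ and $\sigma'$ agree in all places before the $k$th, and write $t=t_{k+1}$. By (\ref{Gs}),
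\[
P_t(G^{\sigma'}-G^\sigma)=\lambda(\sigma_k-\sigma'_k)\,g_{k+1}f_k^\star,\qquad P_tG^\sigma f_{k+1}=g_{k+1}.
\]
Therefore
\begin{equation}\label{key}
P_tG^{\sigma'}=P_tG^\sigma\bigl(I+\lambda(\sigma_k-\sigma_k')f_{k+1}f_k^\star\bigr).
\end{equation}
The last factor is invertible, because $f_{k+1}\perp f_k$. So $P_tG^\sigma$ and $P_tG^{\sigma'}$ have the same range, that is, $\cT_t(P^\sigma)=\cT_t(P^{\sigma'})$.

\emph{Choice of the signs.} Let $\Phi$ form a well-posed loop with every $P^\sigma$. Since $P_{t_1}G^\sigma=P_{t_1}G$, formula (\ref{steer}) gives one disturbance $d$, supported in $[0,t_1]$, whose response $w^\sigma$ with $P^\sigma$ satisfies $P_{t_1}w^\sigma=P_{t_1}Gf_1$ for every $\sigma$. Write
\[
w^\sigma=G^\sigma q^\sigma,\quad q^\sigma\in\cU_e,\qquad x_k^\sigma=\langle P_{t_k}q^\sigma,f_k\rangle .
\]
Then $x_1^\sigma=1$.

Let $\sigma,\sigma',t$ be as in (\ref{key}). Equations (\ref{loop}) are the same for the two plants, so $P_tw^\sigma=P_tw^{\sigma'}$. In particular the inputs agree on $[0,t]$. The first row of (\ref{key}) and the invertibility of $M^\sigma_{[0,t]}$ now give
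\begin{equation}\label{rec}
P_tq^\sigma=P_tq^{\sigma'}+\lambda(\sigma_k-\sigma'_k)\,x_k^{\sigma'}f_{k+1}.
\end{equation}
Taking the inner product with $f_k$ shows that, for every $k$, the number $x_k$ depends only on $\sigma_1,\dots,\sigma_{k-1}$. Taking it with $f_{k+1}$ shows that the two choices of $\sigma_k$ give values of $x_{k+1}$ that differ by $2\lambda x_k$. One of the two choices therefore gives $|x_{k+1}|\ge\lambda|x_k|$.

Choosing the signs one after another, we obtain $\sigma$ with $|x_k^\sigma|\ge\lambda^{k-1}$ for all $k$. Since $q^\sigma=L^\sigma w^\sigma$,
\[
\|P_{t_k}w^\sigma\|\ge\lambda^{k-1}/\|L^\sigma\|\longrightarrow\infty .
\]
This proves (ii).

Finally, if $G$ is an isometry, then $\tau(G_{(s,t]})^2=1-\|Q_tGP_tQ_s\|^2$. This gives (\ref{gen}).
\epf

\noindent{\bf Remark.} By the proof of (i) and Lemma \ref{lsg}, every $\tG$ in the definition of $B_{cf}(P,r_{opt})$ has a left inverse in $\Bc$, and its plant is stabilizable. For normalized $G$, Lemma \ref{lgap} then gives
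\begin{equation}\label{incl}
B_{cf}(P,r_{opt})\subset B_\alpha(P,r_{opt}).
\end{equation}

\section{The Time-Varying Hankel Operator and Optimal Controllers}\label{s3}
In this section we work in the standard setting. Each $P_n$ then has finite rank, so $\|A\|_e=\lim_n\|AQ_n\|=\inf_n\|AQ_n\|$ for operators between signal spaces. By Theorem \ref{tmain}, $r_{opt}$ does not change if only explicit linear controllers and coprime pairs $\tG$ are admitted. It is therefore the quantity studied in \cite{f93,djouadi}. The bounds used there are
\begin{equation}\label{bounds}
\inf_n\inf_{\Theta\in\Bc}\|(K+G\Theta)Q_n\|\ \le\ \frac1{r_{opt}}\ \le\ \inf_{\Theta\in\Bc}\|K+G\Theta\|=:\frac1{r_o}.
\end{equation}

Let $\mathcal A_2$ be the Hilbert space of causal Hilbert--Schmidt operators from scalar $\ell^2$ to $\cY$, and let $\mathcal P$ be triangular truncation. The TV Hankel operator of \cite{djouadi} is
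\[
\Upsilon X=(I-\mathcal P)(\hG^\star X),\qquad X\in\mathcal A_2 .
\]
Put $\tau_n=\tau(G_{[0,n]})$.

\begin{theorem}\label{thank}
In the standard setting,
\[
r_{opt}=\liminf_{n\to\infty}\tau_n=\bigl(1-\|\Upsilon\|_e^2\bigr)^{1/2}.
\]
This is the margin of each of $B_{cf}$, $B_\alpha$ and $B_\delta$, whether all controllers or only explicit linear ones are admitted. The left inequality in (\ref{bounds}) is always an equality. The right one is an equality if and only if $\|\Upsilon\|_e=\|\Upsilon\|$.
\end{theorem}
\pf
\emph{The formula.} We have $\tau_n^2=1-\|Q_nGP_n\|^2$. For fixed $s$, $\|Q_nGP_s\|\to0$ as $n\to\infty$, so $\tau(G_{(s,n]})-\tau_n\to0$. Also $\tau(G_{(s,n]})\ge\tau_n$. Hence
\[
\inf_{n>s}\tau_n\le\rho_s\le\liminf_n\tau_n ,
\]
and $r_{opt}=\liminf\tau_n$.

Splitting $X$ into its columns identifies $\mathcal A_2$ with $\bigoplus_{n\ge-1}Q_n\cY$. It identifies $\Upsilon$ with the direct sum of the finite rank operators $\Upsilon_n=P_n\hG^\star Q_n$. Thus $\|\Upsilon\|=\sup\|\Upsilon_n\|$ and $\|\Upsilon\|_e=\limsup\|\Upsilon_n\|$.

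Write $G_n=G_{[0,n]}$ and $\hG_n=\hG_{[0,n]}$. By (\ref{bez}), $\ker\hG={\rm ran}\,G$ and $\ker\hG_n={\rm ran}\,G_n$. Both $\hG$ and $\hG_n$ are coisometries. So $GG^\star+\hG^\star\hG=I$, and $E=I-\hG_n^\star\hG_n$ is the orthogonal projection of $P_n\cW$ onto ${\rm ran}\,G_n$. On $P_n\cW$,
\[
\Upsilon_n\Upsilon_n^\star=P_n\hG^\star\hG P_n-\hG_n^\star\hG_n=E-G_nG_n^\star .
\]
On ${\rm ran}\,G_n$ the eigenvalues of $G_nG_n^\star$ are at most $1$, and the least is $\tau_n^2$. Hence $\|\Upsilon_n\|^2=1-\tau_n^2$, which proves the formula.

\emph{The bounds.} For $\Theta\in\Bc$ put $K_\Theta=K+G\Theta$ and $L_\Theta=L-\Theta\hG$. They satisfy (\ref{bez}) in place of $K$ and $L$. Every left inverse $\Lambda\in\Bc$ of $G$ equals $L_\Theta$ with $\Theta=-\Lambda K$. Let $R=G^\star K_\Theta$. From $L_\Theta(GG^\star+\hG^\star\hG)K_\Theta=0$ we get $L_\Theta\hG^\star=-R$. Hence $K_\Theta^\star K_\Theta=I+R^\star R$ and $L_\Theta L_\Theta^\star=I+RR^\star$, and so
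\begin{equation}\label{KL}
\|K_\Theta\|=\|L_\Theta\|,\qquad\|K_\Theta\|_e=\|L_\Theta\|_e .
\end{equation}
Compressing $L_\Theta G=I$ gives $\|L_\Theta\|\ge1/\inf\tau_n$ and $\|L_\Theta Q_s\|\ge1/\rho_s$. In particular $\|L_\Theta\|_e\ge1/r_{opt}$.

One left inverse attains both lower bounds. Let $\gamma_n=\sup_{k\ge n}1/\tau_k$, and let $W$ multiply the $n$th sample by $\gamma_n$. Since $\gamma_n$ is nonincreasing,
\[
\|P_nWGq\|\ge\gamma_n\|P_nGq\|\ge\|P_nq\| .
\]
Lemma \ref{lcor} gives a causal contraction $A$ with $AWG=I$. The left inverse $\Lambda_o=AW$ has $\|\Lambda_oQ_{n-1}\|\le\gamma_n$, so
\begin{equation}\label{both}
\|\Lambda_o\|=1/\inf_n\tau_n,\qquad\|\Lambda_o\|_e=1/r_{opt}.
\end{equation}
By (\ref{KL}), the left side of (\ref{bounds}) is $\inf_\Theta\|K_\Theta\|_e=1/r_{opt}$. Also $r_o=\inf\tau_n$, which is (\ref{dj}). The last assertion of the theorem follows.

\emph{The ordinary gap.} Since $B_\alpha(P,r)\subset B_\delta(P,r)$, it remains to stabilize $B_\delta(P,r)$ for $r<r_{opt}$. As in Theorem \ref{tmain}(i), a suitable $L_\Theta=(1-c)\Lambda_o+cL$ is explicit and has $\|L_\Theta\|_e<1/r$. By (\ref{KL}) there is an $s$ with $\|K_\Theta Q_s\|\le1/r$. The controller $\Lambda=(P_s,0)+L_\Theta Q_s$ is explicit and differs from $L_\Theta$ by a finite rank operator.

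Let $\tP\in B_\delta(P,r)$, and write $\Pi=\Pi_{-1}$, $\tPi=\tPi_{-1}$. Up to a finite rank term, $\Lambda\tPi G$ equals $I+L_\Theta(\tPi-\Pi)G$. The second summand has essential norm less than $1$. So $\Lambda\tPi G$ is Fredholm of index zero.

Suppose that $w=(u,y)\in\tcG$ and $\Lambda w=0$. Then $P_su=0$, so $P_sw=0$ and $L_\Theta w=0$. By (\ref{bez}), $w=K_\Theta Q_s\hG w$. Therefore
\[
r\|w\|\le\|\hG w\|=\|(I-\Pi)w\|\le\delta(P,\tP)\|w\| ,
\]
and $w=0$. As $\delta(P,\tP)<1$, the operator $\tPi G$ is injective. So $\Lambda\tPi G$ is injective, and hence onto. Thus $\Lambda\tcG=\cU$. Every $T_{[0,n]}$ is then onto, and so bijective by finite dimensionality. Now apply (\ref{crit}).
\epf

\noindent{\bf Remark.} If $G$ is time-invariant, $\tau_n$ is nonincreasing and $r_{opt}=r_o$. At the other extreme, $r_{opt}=1$ if and only if $\Upsilon$ is compact. So in the compact case, for which \cite{djouadi} develops a singular value method, $r_o$ is the true margin only when $\Upsilon=0$.

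If $P$ is strictly causal, the first component of $\Lambda_o$ has diagonal blocks $M_{nn}^{-1}$. Then $\Lambda_o$ is explicit, and $T_{nn}=M_{nn}^{-1}$ for every strictly causal $\tP$. By (\ref{both}) and Lemma \ref{lsg}, this one controller solves the minimization defining $r_o$ and stabilizes every strictly causal plant in $B_\alpha(P,r_{opt})$.

\medskip
We now ask whether the whole ball of radius $r_{opt}$ can be stabilized. Let $P'_n(u,y)=(P_nu,P_{n-1}y)$, and put
\[
\tau'_n=\tau\bigl(P_n'G|_{P_n\cU}\bigr),\qquad\Sigma(r)=\{n:\tau(G_{nn})<r\}.
\]
We have $\tau_n'>0$, because $M$ is invertible as a system. A lower limit along a finite set is taken to be $+\infty$.

\begin{lemma}\label{ldiag}
Let $0<r\le r_{opt}$ and $\liminf_{n\in\Sigma(r)}\tau'_n\ge r$. Then there is an explicit linear controller $\Lambda$ with $\Lambda G=I$, $\|\Lambda\|_e\le1/r$, and
\[
\Lambda_{nn}=(M_{nn}^{-1},\,0)\ \text{ for }n\in\Sigma(r),\qquad\|\Lambda_{nn}\|\le1/r\ \text{ for }n\notin\Sigma(r).
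\]
\end{lemma}
\pf
Let $(O_n,\theta_n)$ be $(P_n',\tau_n')$ for $n\in\Sigma(r)$, and $(P_n,\tau_n)$ otherwise. The projections $O_n$ increase. The numbers $\gamma_n=\max\{1/r,\ \sup_{k\ge n}1/\theta_k\}$ are finite, nonincreasing, and tend to $1/r$. Let $W$ multiply the $n$th sample by $\gamma_n$. Then $\|O_nWGq\|\ge\|P_nq\|$. Lemma \ref{lcor} gives $\Lambda^0=AW$ with
\[
\Lambda^0G=I,\qquad P_n\Lambda^0=P_n\Lambda^0O_n,\qquad\|\Lambda^0Q_{n-1}\|\le\gamma_n .
\]
In particular $\Lambda^0$ is causal, and $\Lambda^0_{nn}=(M_{nn}^{-1},0)$ for $n\in\Sigma(r)$.

For $n\notin\Sigma(r)$, put $H_n=(G_{nn}^\star G_{nn})^{-1}\le r^{-2}I$ and write $\Lambda^0_{nn}=H_nG_{nn}^\star+X_n$. Then $X_nG_{nn}=0$, and $H_n+X_nX_n^\star=\Lambda_{nn}^0(\Lambda_{nn}^0)^\star\le\gamma_n^2I$. Hence
\[
X_n=(\gamma_n^2I-H_n)^{1/2}Y_n
\]
for a contraction $Y_n$ with $Y_nG_{nn}=0$. Put $X'_n=c_n(r^{-2}I-H_n)^{1/2}Y_n$, where $c_n\in(1-\frac1{n+1},1)$ is chosen so that the first component of $H_nG_{nn}^\star+X_n'$ is invertible. This is possible because its determinant is a polynomial in $c_n$ with the nonzero value $\det(H_nM_{nn}^\star)$ at $0$. Then $\|H_nG_{nn}^\star+X_n'\|\le1/r$, and
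\[
\|X_n'-X_n\|\le(\gamma_n^2-r^{-2})^{1/2}+\frac1{r(n+1)}\longrightarrow0 .
\]
Let $F$ be the block diagonal operator with blocks $X_n'-X_n$ for $n\notin\Sigma(r)$ and $0$ otherwise. It is compact, and $F_{nn}G_{nn}=0$. So $\Lambda=\Lambda^0+F(I-G\Lambda^0)$ satisfies $\Lambda G=I$, $\|\Lambda\|_e=\|\Lambda^0\|_e\le1/r$ and $\Lambda_{nn}=\Lambda^0_{nn}+F_{nn}$, as required.
\epf

\begin{theorem}\label{tatt}
In the standard setting the following statements are equivalent.
\begin{itemize}
\item[(a)] Some explicit linear controller stabilizes $B_\alpha(P,r_{opt})$.
\item[(b)] Some controller stabilizes $B_{cf}(P,r_{opt})$.
\item[(c)] $\liminf_{n\in\Sigma}\tau_n'\ge r_{opt}$, where $\Sigma=\Sigma(r_{opt})$.
\end{itemize}
\end{theorem}
\pf
By (\ref{incl}), (a) implies (b).

Assume (c), and take $\Lambda$ from Lemma \ref{ldiag} with radius $r_{opt}$. Let $\tP\in B_\alpha(P,r)$ with $r<r_{opt}$. Since $r\|\Lambda Q_s\|\le1$ for large $s$, by Lemma \ref{lsg} it suffices to show that every $T_{nn}$ is invertible. For $n\in\Sigma$ we have $T_{nn}=M_{nn}^{-1}$. For $n\notin\Sigma$, let $f$ be a unit vector supported at time $n$, and put $w=(u,y)=\tPi_{n-1}Gf$. Then $\|w-Gf\|\le r$ and $w$ vanishes before time $n$. Hence
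\[
\|T_{nn}u(n)-f(n)\|=\|\Lambda_{nn}(w-Gf)(n)\|\le r/r_{opt}<1 .
\]
So no unit vector is orthogonal to the range of $T_{nn}$. This proves (a).

Assume (b), with controller $\Phi$. We first show that $\Phi$ has no direct feedthrough at the times in $\Sigma$:
\begin{quote}
If $n\in\Sigma$, $\Phi(v)=\Phi(v')=0$ and $P_{n-1}v=P_{n-1}v'$, then $v$ and $v'$ have the same input component at time $n$.
\end{quote}
Otherwise $(v'-v)(n)=(b_1,b_2)$ with $b_1\ne0$. Take a unit vector $\xi\in U_0$ with $\|G_{nn}\xi\|<r_{opt}$. Define $\tG$ by changing only the block $G_{nn}$, as follows. Set $\tG_{nn}\xi=\epsilon(b_1,b_2)$. On $\xi^\perp$, take $\tG_{nn}$ within $\epsilon$ of $G_{nn}$ and such that $\tilde M_{nn}$ is invertible, which is possible since $b_1\neq0$. For small $\epsilon>0$ the resulting plant $\tP$ lies in $B_{cf}(P,r_{opt})$, and $P_n(v'-v)\in\cT_n(\tP)$. For $d=-P_nv$, both $0$ and $P_n(v'-v)$ solve (\ref{loop}) at time $n$. This contradicts well-posedness.

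Now suppose that (c) fails, and choose $a$ with $\liminf_{n\in\Sigma}\tau'_n<a<r_{opt}$. We have $(\tau_n')^2=1-\|(I-P_n')GP_n\|^2$, and $\|(I-P_n')GP_s\|\to0$ for fixed $s$. So for every $s$ there are $t\in\Sigma$, $t>s$, and a unit vector $f$ supported in $(s,t]$ with $\|P_t'Gf\|<a$.

Repeat the construction in Theorem \ref{tmain}(ii) with $r=r_{opt}$, with such $t_k\in\Sigma$ and $f_k$, and with $g_k=P'_{t_k}Gf_k$. The construction of the plants used only the supports and norms of $f_k$ and $g_k$. So again $P^\sigma\in B_{cf}(P,r_{opt})$. Identity (\ref{key}) now holds with $P_t'$ in place of $P_t$, where $t=t_{k+1}$. It follows that $\cT_{t-1}(P^\sigma)=\cT_{t-1}(P^{\sigma'})$, so $w^\sigma$ and $w^{\sigma'}$ agree up to time $t-1$. By the statement displayed above, applied to $w^\sigma-d$ and $w^{\sigma'}-d$, their inputs agree at time $t$ too.

The derivation of (\ref{rec}) used only the inputs and the first row of (\ref{key}). So (\ref{rec}) still holds, and some $w^\sigma$ is not in $\cW$. This contradicts (b).
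\epf

The definition of $r_{opt}$ places no common bound on the closed-loop gains. Let $r_u$ be the supremum of the radii $r$ for which one controller stabilizes $B_{cf}(P,r)$ with $\|w\|\le c\|d\|$, where $c$ does not depend on the plant or on $d$.

\begin{theorem}\label{tunif}
In the standard setting,
\[
r_u=\min\Bigl\{r_{opt},\ \inf_n\tau(G_{nn})\Bigr\}\ \ge\ r_o ,
\]
whether all controllers or only explicit linear ones are admitted.
\end{theorem}
\pf
Call the minimum $r_1$. Since $\tau(G_{nn})\ge\tau_n$, we have $r_1\ge r_o$. The set $\Sigma(r_1)$ is empty, so Lemma \ref{ldiag} applies with radius $r_1$ and gives a controller $\Lambda$. Let $r<r_1$, and fix $s$ with $r\|\Lambda Q_s\|<1$. For the plants in $B_{cf}(P,r)$, the operator $\Lambda\tG=I+\Lambda(\tG-G)$ is block triangular with respect to $\{0\},\dots,\{s\},(s,\infty)$. Its norm is uniformly bounded, and its diagonal blocks are within $\max\{r/r_1,\ r\|\Lambda Q_s\|\}<1$ of the identity. So it has a uniformly bounded inverse in $\Bc$. The response is $w=\tG(\Lambda\tG)^{-1}\Lambda d$, and hence $r_u\ge r_1$.

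Clearly $r_u\le r_{opt}\le1$. Suppose that $\kappa:=\tau(G_{nn})<r<r_u$ for some $n$, and let $\Phi$ give a uniform gain on $B_{cf}(P,r)$. The response to $0$ is $0$, so $\Phi(0)=0$. Take a unit vector $f$ supported at time $n$ with $\|P_nGf\|=\kappa$. For $0<\epsilon<1$, the operator
\[
\tG=G-(1-\epsilon)(P_nGf)f^\star
\]
defines a plant in $B_{cf}(P,r)$. The disturbance $d=P_n\tG f$ has norm $\epsilon\kappa$, and by (\ref{loop}) its response satisfies $P_nw=d$. By Lemma \ref{lgap} and the remark after Theorem \ref{tmain}, $w=\tG q$ with $q\in\cU$. Then $P_nq=f$, so $\|w\|\ge(1-\kappa)\|q\|\ge1-\kappa$. Letting $\epsilon\to0$ contradicts the uniform gain.
\epf

\noindent{\bf Example 1.} Let $a_k$ decrease strictly to $a\ge0$, and let $P$ be the scalar plant
\[
y(2k)=u(2k),\qquad y(2k+1)=a_ku(2k),\qquad k\ge0 .
\]
A normalized $G$ is obtained with $M$ diagonal, $M_{2k,2k}=(2+a_k^2)^{-1/2}$ and $M_{2k+1,2k+1}=1$. Then $\tau_{2k+1}=1$ and
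\[
\tau_{2k}^2=\tau(G_{2k,2k})^2=\frac2{2+a_k^2},\qquad(\tau'_{2k})^2=\frac1{2+a_k^2}.
\]
So $r_o^2=2/(2+a_0^2)$ and $r_{opt}^2=2/(2+a^2)$, and every pair $0<r_o<r_{opt}\le1$ occurs. Here $\Sigma$ is the set of even times and condition (c) fails. No controller attains the margin, although the infimum defining $r_o$ is always attained.

\medskip
\noindent{\bf Example 2.} Fix $m\ge1$. Let $y(m)=m^{-1/4}\sum_{j<m}u(j)$, and $y(n)=0$ for $n\ne m$. Cholesky factorization on $[0,m-1]$ gives a causal $M$, equal to the identity from time $m$ on, with $(M^{-1})^\star M^{-1}=I+P^\star P$. Then $G=\binom{M}{PM}$ is normalized. We have $\tau_{m-1}=(1+m^{1/2})^{-1/2}$, $\tau_n=1$ for $n\ge m$, and $|M_{nn}|^{-2}\le(I+P^\star P)_{nn}\le1+m^{-1/2}$. Hence
\[
r_o\le(1+m^{1/2})^{-1/2},\qquad r_u\ge(1+m^{-1/2})^{-1/2},\qquad r_{opt}=1 .
\]
As $m\to\infty$, $r_o\to0$ while $r_u\to1$.

\section{Conclusion}\label{s4}
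For an LTV plant with a doubly coprime factorization, and with controllers in kernel form admitted, the optimal margin under coprime factor uncertainty is the asymptotic corona constant (\ref{rho}). Linear controllers approach it and nonlinear ones cannot exceed it. In the standard setting it is obtained by replacing the Hankel norm in the bound of \cite{djouadi} with the essential norm, and it is also the margin in the gap and TV gap metrics. In that setting we characterized the existence of an optimal controller and computed the coprime factor margin under a uniform gain bound.

\end{document}
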